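# On a short proof that uniform priors on convex sets improve predictive density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim\mathcal N_p(\mu,v_xI)$ and $Y\sim\mathcal N_p(\mu,v_yI)$ be independent, with known variances, and suppose that the density of $Y$ is estimated from $X$ under Kullback-Leibler loss. Fourdrinier, Marchand, Righi and Strawderman proved that, when $\mu$ lies in a convex set $C\neq\mathbb R^p$ with non-empty interior, the Bayes estimator for the uniform prior on $C$ dominates the best invariant estimator $\hat p_U$. We give a short, self-contained proof, with the cases of equality. It keeps the dilation of $C$ from their second proof, but needs neither the closed form of $\hat p_U$ nor a factorization of Bayes predictive densities. The same risk identity shows, by a telescoping sum, that $\hat p_U$ is minimax on any set containing a translate of a measurable cone of positive Lebesgue measure. The dominance proof also applies to independent shifted exponential observations with known scales.

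**AMS 2000 subject classifications:** Primary 62C15, 62C20; secondary 62F15, 62F30.

**Keywords and phrases:** Predictive density, Kullback-Leibler loss, likelihood ratio, uniform prior, convex constraint, cone, minimaxity.

**Contents**

1. Introduction
2. Context and a preliminary result
3. Improving on $\hat p_U$ for convex parameter spaces
4. Minimax results
5. Exponential models: Some additional considerations
6. Conclusion

## 1. Introduction

We study predictive density estimation for a normal model whose mean is known to lie in a set $C\subset\mathbb R^p$. Given $\mu$, the vectors $X\sim\mathcal N_p(\mu,v_xI)$ and $Y\sim\mathcal N_p(\mu,v_yI)$ are independent, with densities $p(x|\mu,v_x)$ and $p(y|\mu,v_y)$, where $v_x,v_y>0$ are known. An estimator $\hat p(\cdot|X)$ of the density of $Y$ is judged by its Kullback-Leibler risk

$$
\mathcal R_{\rm KL}(\mu,\hat p)=E_\mu\left[\log\frac{p(Y|\mu,v_y)}{\hat p(Y|X)}\right].\tag{1.1}
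$$

Let $\lambda$ denote Lebesgue measure. For a measurable set $A$ with $\lambda(A)>0$, the generalized Bayes estimator for the uniform prior $\pi_A$ on $A$ is (Aitchison [1])

$$
\hat p_{\pi_A}(y|x)=\frac{\int_A p(x|\theta,v_x)\,p(y|\theta,v_y)\,d\theta}{\int_A p(x|\theta,v_x)\,d\theta}.\tag{1.2}
$$

The choice $A=\mathbb R^p$ gives the benchmark $\hat p_U$. It is best invariant (Murray [13]) and minimax for the unrestricted problem (Liang and Barron [11]).

For point estimation under quadratic loss, Hartigan [6] showed that the uniform prior on a proper convex subset with non-empty interior yields an improvement on $X$. The main theorem of Fourdrinier, Marchand, Righi and Strawderman ([4], Theorem 3.1) is the predictive counterpart: for such a set $C$, the estimator $\hat p_{\pi_C}$ dominates $\hat p_U$ on $C$. They gave two proofs. The first combines Hartigan's theorem with an identity of Brown, George and Xu [2], which writes a difference of Kullback-Leibler risks as an integral of differences of quadratic risks.

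Their second proof is the simplest earlier one known to us, and the closest to ours. It starts from a result of George, Liang and Xu [5], which factors a Bayes predictive density as $\hat p_U$ times a ratio of marginal densities, and from the resulting formula for risk differences. Four changes of variables then reduce the theorem to the fact that a convex set containing the origin is contained in its dilates by factors larger than one.

We keep this last step, which is due to [4], and replace what precedes it by one observation. The likelihood ratio of $(X,Y)$, as a random function of the displacement from the true mean, has the law of the likelihood ratio of $X$ with its argument multiplied by a constant. One substitution in (1.2) then gives the risk of every $\hat p_{\pi_A}$, including that of $\hat p_U$.

Two classical ideas lie behind this route. Predictive risks are increments of expected log marginal likelihoods (see Clarke and Barron [3] and Watanabe [15]). Bayes procedures can be studied through the rescaled likelihood ratio process, as in the asymptotic theory of Ibragimov and Has'minskii [7]; here the rescaling is exact.

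In Section 2, we prove the risk identity, and in Section 3 we deduce the dominance theorem. In Section 4, the same identity gives a short proof of the minimaxity results for cones in [4], under a weaker hypothesis. Section 5 carries the dominance proof over to shifted exponential models, and Section 6 concludes.

## 2. Context and a preliminary result

In Sections 2 to 4, we put

$$
\rho=\sqrt{1+v_x/v_y}>1,\qquad \ell(u,s)=\exp\left\{\frac{u's-\|u\|^2/2}{v_x}\right\},\quad u,s\in\mathbb R^p .
$$

For $S\sim\mathcal N_p(0,v_xI)$ and a measurable set $A$ with $\lambda(A)>0$, define

$$
H(A)=E\left[\log\int_A\ell(u,S)\,du\right].\tag{2.1}
$$

The inequality $|u's|\le\|s\|^2+\|u\|^2/4$ gives

$$
e^{-\|s\|^2/v_x}\int_Ae^{-3\|u\|^2/(4v_x)}\,du\;\le\;\int_A\ell(u,s)\,du\;\le\;e^{\|s\|^2/v_x}\int_Ae^{-\|u\|^2/(4v_x)}\,du,\tag{2.2}
$$

so the logarithm in (2.1) is integrable. Since $\ell>0$, we also have

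$$
A\subset B\ \Longrightarrow\ H(A)\le H(B),\ \text{ with equality iff }\lambda(B\setminus A)=0.\tag{2.3}
$$

**Lemma 2.1.** *For every measurable $A$ with $\lambda(A)>0$ and every $\mu\in\mathbb R^p$,*

$$
\mathcal R_{\rm KL}(\mu,\hat p_{\pi_A})=p\log\rho+H(A-\mu)-H\big(\rho(A-\mu)\big).\tag{2.4}
$$

*In particular, taking $A=\mathbb R^p$, the risk of $\hat p_U$ is the constant $p\log\rho$.*

*Proof.* Let $S=X-\mu$ and $S^*=\{X-\mu+(v_x/v_y)(Y-\mu)\}/\rho$. Both are $\mathcal N_p(0,v_xI)$, because $v_x+v_x^2/v_y=\rho^2v_x$. Adding exponents gives

$$
\frac{p(X|\mu+u,v_x)}{p(X|\mu,v_x)}=\ell(u,S),\qquad
\frac{p(X|\mu+u,v_x)\,p(Y|\mu+u,v_y)}{p(X|\mu,v_x)\,p(Y|\mu,v_y)}=\ell(\rho u,S^*).\tag{2.5}
$$

Hence, by (1.2),

$$
\frac{p(Y|\mu,v_y)}{\hat p_{\pi_A}(Y|X)}
=\frac{\int_{A-\mu}\ell(u,S)\,du}{\int_{A-\mu}\ell(\rho u,S^*)\,du}
=\rho^p\,\frac{\int_{A-\mu}\ell(u,S)\,du}{\int_{\rho(A-\mu)}\ell(u,S^*)\,du}.
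$$

Take logarithms and expectations. $\square$

We call a set $K$ a cone if $tK\subset K$ for all $t>0$; convexity is not assumed. We will use the standard facts that a convex set $D$ with non-empty interior has a Lebesgue null boundary [10], and that $\operatorname{int}D$ and $\overline D$ have the same interior and the same closure as $D$ ([14], Theorem 6.3).

## 3. Improving on $\hat p_U$ for convex parameter spaces

Here is Theorem 3.1 of [4], together with the cases of equality that are discussed in its proofs there.

**Theorem 3.1.** *Let $C\subset\mathbb R^p$ be convex with non-empty interior. Then*

$$
\mathcal R_{\rm KL}(\mu,\hat p_{\pi_C})\le\mathcal R_{\rm KL}(\mu,\hat p_U)\quad\text{for all }\mu\in C,\tag{3.1}
$$

*with equality at $\mu$ iff $\overline C-\mu$ is a cone. If $C\ne\mathbb R^p$, the inequality is strict at every interior point of $C$, so that $\hat p_{\pi_C}$ dominates $\hat p_U$ on $C$.*

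*Proof.* The set $D=C-\mu$ is convex and contains $0$, so $D\subset\rho D$. By Lemma 2.1 and (2.3),

$$
\mathcal R_{\rm KL}(\mu,\hat p_U)-\mathcal R_{\rm KL}(\mu,\hat p_{\pi_C})=H(\rho D)-H(D)\ge0,
$$

which is (3.1).

Equality holds iff $\rho D\setminus D$ is null. If $\overline D$ is a cone, this set lies in the boundary of $D$ and is null. Conversely, if it is null, the open set $\operatorname{int}(\rho D)\setminus\overline D$ is empty, so $\rho\overline D\subset\overline D$. Since also $t\overline D\subset\overline D$ for $0<t\le1$, iteration shows that $\overline D$ is a cone. Finally, a cone with $0$ in its interior is $\mathbb R^p$, so equality at an interior point forces $C=\mathbb R^p$. $\square$

**Remark 3.1.** Two provisos are tacit in [4]. The case $C=\mathbb R^p$ must be excluded from the dominance claim, since the two estimators then coincide. The closure is needed in the equality statement, since $\hat p_{\pi_C}$ is unaffected by boundary points of $C$.

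**Remark 3.2.** In the normal model, (2.4) could also be recovered from the risk difference formula of [5] and the changes of variables in [4]. The saving is that proving it directly takes less work than passing through that formula. No square is completed, no normal integral is evaluated, and $\hat p_U$ is never computed. The proof of (3.1) consists of the identity (2.5), one substitution, the integrability bound (2.2) and the inclusion $D\subset\rho D$.

## 4. Minimax results

Theorems 4.2 and 4.3 of [4] state that $\hat p_U$ remains minimax on a convex cone with non-empty interior, and on a finite union of essentially disjoint translates of such cones. Their proofs use uniform priors on growing truncations of the cones, and a dominated convergence argument justified in an appendix. General invariance approaches to restricted minimaxity were later developed by Marchand and Strawderman [12] and, for predictive densities, by Kubokawa, Marchand, Strawderman and Turcotte [9]; see also Kubokawa [8].

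We use the priors of [4], but let their radii grow geometrically with ratio $\rho$. The Bayes risks then telescope, so the convergence argument is not needed, and neither are convexity and interior points.

**Theorem 4.1.** *Suppose that $C\supset g+K$, where $g\in\mathbb R^p$ and $K$ is a measurable cone with $\lambda(K)>0$. Then $\hat p_U$ is minimax for $\mu\in C$, and the minimax risk is $p\log\rho$.*

*Proof.* Let $B=\{b\in K:\|b\|\le1\}$, so that $0<\lambda(B)<\infty$. For $k\ge0$, put $A_k=g+\rho^kB\subset C$ and

$$
h_k=\frac1{\lambda(B)}\int_BH\big(\rho^k(B-b)\big)\,db .
$$

For $b\in B$, the set $\rho^k(B-b)$ has volume $\rho^{kp}\lambda(B)$ and lies in the ball of radius $2\rho^k$ about $0$. By (2.2), the integrand is therefore bounded below uniformly in $b$. With (2.3), this gives $-\infty<h_k\le H(\mathbb R^p)<\infty$.

Writing $\mu=g+\rho^kb$ in Lemma 2.1, we see that the risk of $\hat p_{\pi_{A_k}}$, averaged over the uniform distribution on $A_k$, is $p\log\rho+h_k-h_{k+1}$. No estimator $\hat p$ has a smaller average risk. Indeed, its excess is the expected Kullback-Leibler divergence of $\hat p(\cdot|X)$ from $\hat p_{\pi_{A_k}}(\cdot|X)$, which is non-negative [1]. Consequently, for every $\hat p$ and every $n\ge1$,

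$$
\sup_{\mu\in C}\mathcal R_{\rm KL}(\mu,\hat p)\ \ge\ \frac1n\sum_{k=0}^{n-1}\big(p\log\rho+h_k-h_{k+1}\big)\ \ge\ p\log\rho-\frac{H(\mathbb R^p)-h_0}{n}.
$$

As $n\to\infty$, the right side tends to $p\log\rho$, the constant risk of $\hat p_U$. $\square$

Theorem 4.1 contains Theorems 4.2 and 4.3 of [4]. Combined with Theorem 3.1, it also yields the following, which includes their Corollary 4.2.

**Corollary 4.1.** *If $C$ is convex and contains a translate of a cone with non-empty interior, then $\hat p_{\pi_C}$ is minimax for $\mu\in C$.*

## 5. Exponential models: Some additional considerations

The proof of Theorem 3.1 uses normality only through the scaling relation (2.5) and the basic properties of $H$. We illustrate this with a different model. Let the $2p$ variables $X_i-\mu_i$ and $Y_i-\mu_i$ be independent and exponentially distributed, with known means $\sigma_x$ and $\sigma_y$ respectively. Define the risk and the estimators by (1.1) and (1.2), using the densities of this model. The case of a half-line in dimension one is studied in [9], for a class of location families, with the exponential among the examples.

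**Theorem 5.1.** *In this shifted exponential model, $\hat p_U$ has constant risk $p\log(1+\sigma_x/\sigma_y)$, and all conclusions of Theorem 3.1 hold for every convex $C\subset\mathbb R^p$ with non-empty interior.*

*Proof.* Put

$$
\rho=1+\frac{\sigma_x}{\sigma_y},\qquad \ell(u,s)=\prod_{i=1}^pe^{u_i/\sigma_x}\,\mathbb 1(u_i\le s_i),
$$

and let $S=X-\mu$ and $S_i^*=\rho\min(X_i-\mu_i,Y_i-\mu_i)$. The minimum is exponential with rate $\rho/\sigma_x$, so $S^*$ has the law of $S$. Multiplying densities gives (2.5) again. Define $H$ by (2.1) with these $\ell$ and $S$.

Let $D$ be convex, with non-empty interior and $0\in D$. We check that $\log\int_D\ell(u,S)\,du$ is integrable. Let $D_1=\{u\in D:\|u\|\le1\}$, which has positive measure, and let $T=\min(1,S_1,\dots,S_p)$. Then $TD_1\subset D$, and $\ell(\cdot,S)\ge e^{-p/\sigma_x}$ on $TD_1$. Hence

$$
e^{-p/\sigma_x}\,T^p\lambda(D_1)\le\int_D\ell(u,S)\,du\le\sigma_x^p\,e^{(S_1+\dots+S_p)/\sigma_x},
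$$

and both bounds have integrable logarithms. The proof of Lemma 2.1 therefore gives (2.4) for $\mu\in C$, with $A=C$ or $A=\mathbb R^p$.

On any bounded set, $\ell(\cdot,S)$ is everywhere positive with positive probability. Thus (2.3), including its equality case, holds for the pair $D\subset\rho D$. The proof of Theorem 3.1 now applies unchanged. $\square$

## 6. Conclusion

In the normal model with known variances, observing $Y$ in addition to $X$ has the same effect on the law of the likelihood ratio as dilating the parameter space by $\rho$ about the true mean. The risk of a uniform prior Bayes estimator is therefore $p\log\rho$ minus an increment of the set function $H$. The dominance theorem of [4] for proper convex sets with non-empty interior follows because $H$ is increasing. Minimaxity on cones of positive measure follows because $H$ is bounded above.

## References

[1] Aitchison, J. (1975) Goodness of prediction fit. *Biometrika*, **62** 547–554.

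[2] Brown, L. D., George, E. I. and Xu, X. (2008) Admissible predictive density estimation. *Annals of Statistics*, **36** 1156–1170.

[3] Clarke, B. S. and Barron, A. R. (1990) Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, **36** 453–471.

[4] Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W. E. (2011) On improved predictive density estimation with parametric constraints. *Electronic Journal of Statistics*, **5** 172–191.

[5] George, E. I., Liang, F. and Xu, X. (2006) Improved minimax predictive densities under Kullback-Leibler loss. *Annals of Statistics*, **34** 78–91.

[6] Hartigan, J. A. (2004) Uniform priors on convex sets improve risk. *Statistics and Probability Letters*, **67** 285–288.

[7] Ibragimov, I. A. and Has'minskii, R. Z. (1981) *Statistical Estimation: Asymptotic Theory*. Springer.

[8] Kubokawa, T. (2004) Minimaxity in estimation of restricted parameters. *Journal of the Japan Statistical Society*, **34** 229–253.

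[9] Kubokawa, T., Marchand, É., Strawderman, W. E. and Turcotte, J.-P. (2013) Minimaxity in predictive density estimation with parametric constraints. *Journal of Multivariate Analysis*, **116** 382–397.

[10] Lang, R. (1986) A note on the measurability of convex sets. *Archiv der Mathematik*, **47** 90–92.

[11] Liang, F. and Barron, A. (2004) Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory*, **50** 2708–2726.

[12] Marchand, É. and Strawderman, W. E. (2012) A unified minimax result for restricted parameter spaces. *Bernoulli*, **18** 635–643.

[13] Murray, G. D. (1977) A note on the estimation of probability density functions. *Biometrika*, **64** 150–152.

[14] Rockafellar, R. T. (1970) *Convex Analysis*. Princeton University Press.

[15] Watanabe, S. (2009) *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
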